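# The Price of Non-Smoothness in Private Non-Convex Federated Learning Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well non-convex, non-smooth losses can be optimized in federated learning (FL) when neither the server nor the other silos are trusted. Each record contributes a smooth non-convex term and a convex Lipschitz term. Consider $N$ silos with $n$ records each in dimension $d$, and let $\gamma=\sqrt d/(\epsilon n\sqrt N)$. Under inter-silo record-level differential privacy (ISRL-DP), Lowy, Ghafelebashi and Razaviyayn reached stationarity $\gamma^{2/3}$ when the non-smooth term is independent of the data, and proved a lower bound of order $\gamma$. We show that when the non-smooth term depends on the data, *the minimax rate is $\gamma^{1/2}$*. We also find the whole transition between the exponents $2/3$ and $1/2$.

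The lower bound is information-theoretic. It covers all fully interactive protocols, every $N\ge2$, and all dimensions above a polylogarithm. With a shuffler, if privacy must survive collusion by half of the silos, the same formulas hold with $\gamma\asymp\sqrt d/(\epsilon nN)$. A trusted server can do quadratically better: for two silos in low dimension, it attains $1/n$, whereas the ISRL-DP rate is $1/\sqrt n$.

## 1 INTRODUCTION

In cross-silo federated learning, institutions such as hospitals train a common model without pooling their records. Differential privacy (DP) (Dwork et al., 2006) limits what the training reveals about any one record. Its cost depends on who is trusted. *Central DP* trusts the server and constrains only the final model. *Inter-silo record-level DP* (ISRL-DP) constrains everything that leaves a silo. *Shuffle DP* lies in between and relies on a service that anonymizes messages.

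For convex losses, these costs are largely understood (Lowy and Razaviyayn, 2023). Lowy et al. (2023) asked for the best performance attainable without convexity, both under ISRL-DP and with a shuffler. Their variance-reduced method, FedProx-SPIDER, handles a non-smooth term at no cost in the rate. However, that term must be a regularizer that does not depend on the data.

In many problems the non-smoothness comes from the data. Examples are hinge or absolute-deviation losses with a non-convex penalty, and robust phase retrieval on a bounded domain. Variance reduction, as used in FedProx-SPIDER, needs each record's gradient to vary slowly, which fails for these losses. Yet a silo knows its whole loss function and may send any private message about it, so the failure of one method says little about what is possible. The strongest published lower bound that we know of comes from convex losses.

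**Problem setup:** Silo $i\in[N]$ holds $X_i=(x_{i,1},\dots,x_{i,n})\in\mathcal X^n$. Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with $0\in\mathcal W$ and indicator function $\iota_{\mathcal W}$. We consider
$$f(w,x)=f^0(w,x)+f^1(w,x)+\iota_{\mathcal W}(w),\qquad \widehat F_{\mathbf X}(w)=\frac1{nN}\sum_{i,j}f(w,x_{i,j}),$$
where $f^0$ is $\beta$-smooth and $f^1$ is convex. If $X_i\sim\mathcal D_i^n$ independently, the population objective is $F=\mathbb E\widehat F_{\mathbf X}$.

These objectives are $\beta$-weakly convex. We use the standard stationarity measure for that class, the gradient of the Moreau envelope (Davis and Drusvyatskiy, 2019):
$$\mathcal M(w)=2\beta(w-\hat w),\qquad \hat w=\operatorname*{argmin}_v\big\{\widehat F_{\mathbf X}(v)+\beta\|v-w\|^2\big\}.$$
The minimized function is $\beta$-strongly convex, and $\mathcal M(w)\in\partial\widehat F_{\mathbf X}(\hat w)$.

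**Contributions and Related Work:** We take up the two questions of Lowy et al. (2023) for this larger class.

> **Question 1.** What is the minimax rate under ISRL-DP when the non-smooth term depends on the data?
>
> **Question 2.** How much does a shuffler help people who distrust the other silos?

Our <u>first contribution</u> answers Question 1 up to logarithms (Theorems 2.1 and 3.1). The rate is the square root of the convex rate, and a noisy subgradient method attains it. The main work is the lower bound. It uses one explicit loss, known to the algorithm, and places no restriction on computation, message length or interaction.

Our <u>second contribution</u> answers Question 2 for protocols that withstand collusion by half of the silos (Theorem 3.2). The shuffler replaces $\sqrt N$ by $N$, but it cannot change the exponent.

<u>Third</u>, we show that a trusted server does change the exponent (Proposition 2.2). For convex losses, distrusting the server costs a factor of order $\sqrt N$. Here it costs a power of $n$, even when $N=2$.

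| Trust model | Previous lower bound | Non-smooth $f^1$ | $\beta_1$-smooth $f^1$ |
|---|---|---|---|
| ISRL-DP, $N\ge2$ | $\gamma=\frac{\sqrt d}{\epsilon n\sqrt N}$ | $\Theta(\gamma^{1/2})$ | $\Theta(\min\{\gamma^{1/2},\beta_1^{1/3}\gamma^{2/3}\})$ |
| Robust shuffle DP | $\gamma_{\rm sh}\asymp\frac{\sqrt{d}}{\epsilon nN}$ | $\Theta(\gamma_{\rm sh}^{1/2})$ | $\Theta(\min\{\gamma_{\rm sh}^{1/2},\beta_1^{1/3}\gamma_{\rm sh}^{2/3}\})$ |
| Trusted server | $\frac{\sqrt d}{\epsilon nN}$ | $O(\frac d{\epsilon nN})$ | $O(\frac d{\epsilon nN})$ |

*Table 1: Rates for $\mathbb E\|\mathcal M\|$ with $L=\beta=\Delta=1$, omitting logarithms. The previous bounds are for the gradient norm of convex losses (Lowy et al., 2023; Arora et al., 2023).*

Appendix A discusses further work and the origins of our techniques.

### 1.1 Preliminaries

**Differential Privacy:** Two databases are adjacent if they differ in one record. A random output $Y(\mathbf X)$ is $(\epsilon,\delta)$-DP if, for all adjacent $\mathbf X,\mathbf X'$ and all events $S$,
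$$\mathbb P(Y(\mathbf X)\in S)\le e^\epsilon\,\mathbb P(Y(\mathbf X')\in S)+\delta.\tag{1}$$

A protocol has any finite number of rounds. Each message of silo $i$ is drawn from a distribution determined by $X_i$ and the earlier messages. Private coins and private state are covered by conditioning. The server's messages, including the output $w_{\rm priv}$, are randomized functions of the earlier messages. The transcript $\Pi$ lists all messages.

**Definition 1 (ISRL-DP).** A protocol is $(\epsilon,\delta)$-ISRL-DP if, for each $i$ and any fixed data of the other silos, $\Pi$ satisfies (1) when one record of $X_i$ changes.

In a shuffle protocol, the server receives the union of the silos' messages in each round, in random order. The next definition is an interactive form of the robustness requirement of Balcer et al. (2021).

**Definition 2 (Robust shuffle DP).** Let $N$ be even. A shuffle protocol is $(\epsilon,\delta)$-RSDP if the following holds for every set $G$ of $N/2$ silos. The joint view of the server and the silos outside $G$ satisfies (1) when one record in $G$ changes.

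**Notation and Assumptions:** Put
$$\lambda=\ln(enN),\qquad\gamma=\frac{\sqrt d}{\epsilon n\sqrt N},\qquad\gamma_{\rm sh}=\frac{\sqrt{2d}}{\epsilon nN}.$$
Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\lambda$ and $\ln(1/\delta)$.

**Assumption 1.** For every $x$, both $f^0(\cdot,x)$ and $f^1(\cdot,x)$ are $L$-Lipschitz on $\mathcal W$. The first is $\beta$-smooth there. The second is convex and $\beta_1$-smooth, where $\beta_1\in[\beta,\infty]$. The value $\beta_1=\infty$ imposes no smoothness.

**Assumption 2.** $\widehat F_{\mathbf X}(0)-\inf\widehat F_{\mathbf X}\le\Delta$, where $\Delta\le L^2/\beta$.

Our rates are expressed through
$$\alpha(\gamma)=\min\Big\{(L^2\beta\Delta\gamma^2)^{1/4},\ (L\beta_1\Delta\gamma^2)^{1/3}\Big\}.$$
If $\gamma\le\beta\Delta/L^2\le1$, then
$$L\gamma\le\alpha(\gamma)\le L\sqrt\gamma.\tag{2}$$

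## 2 ALGORITHMS FOR DATA-DEPENDENT NON-SMOOTH LOSSES

### 2.1 Noisy Distributed Subgradient Method

**Algorithm 1.** Set $w_0=0$. For $r=0,\dots,R-1$:

1. Each silo averages subgradients of $f^0+f^1$ at $w_r$, each of norm at most $2L$, over its records.
2. It adds $\mathcal N(0,\sigma^2\mathbf I_d)$ noise and sends the result.
3. The server averages the messages into $g_r$ and sets $w_{r+1}=\mathrm{Proj}_{\mathcal W}(w_r-\eta g_r)$.

Output a uniformly random one of $w_0,\dots,w_{R-1}$.

**Theorem 2.1 (Upper bounds).** Grant Assumptions 1 and 2. Use the better of Algorithm 1 and FedProx-SPIDER, with suitable parameters.

1. If $\gamma\le\beta\Delta/L^2$, the method is $(\epsilon,\delta)$-ISRL-DP and $\mathbb E\|\mathcal M(w_{\rm priv})\|^2\le C\alpha(\gamma)^2\ln(1/\delta)$.
2. If $N$ is even and $\gamma_{\rm sh}\le\beta\Delta/L^2$, a shuffled version is $(\epsilon,\delta)$-RSDP and $\mathbb E\|\mathcal M(w_{\rm priv})\|^2=\widetilde O(\alpha(\gamma_{\rm sh})^2)$.

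This theorem combines known analyses. Its proof is in Appendix C.1.

### 2.2 Comparison with a Trusted Server

**Proposition 2.2.** Under Assumptions 1 and 2, there is an $(\epsilon,0)$-central DP algorithm with
$$\mathbb E\|\mathcal M(w_{\rm priv})\|\le \frac{CLd\lambda^3}{\epsilon nN}.$$

The algorithm runs the exponential mechanism on shrinking balls (Appendix C.2). Its running time is exponential in $d$.

## 3 LOWER BOUNDS

### 3.1 Inter-Silo Record-Level Privacy

**Theorem 3.1 (Main theorem).** There is an absolute constant $C$ with the following property. Let $N\ge2$, $n\ge1$, $\beta_1\in[\beta,\infty]$, and
$$\delta\le(nN)^{-4},\qquad d\ge\lambda^C,\qquad\gamma\le\beta\Delta/L^2\le1.$$
There is a loss satisfying Assumption 1, on a finite data universe, such that every $(\epsilon,\delta)$-ISRL-DP protocol has
$$\mathbb E\|\mathcal M(w_{\rm priv})\|\ge\lambda^{-C}\alpha(\gamma)$$
on some database satisfying Assumption 2. The same bound holds with $F$ in place of $\widehat F_{\mathbf X}$, for some distributions $\mathcal D_1,\dots,\mathcal D_N$.

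In particular, for non-smooth $f^1$ the minimax empirical error is
$$\mathbb E\|\mathcal M(w_{\rm priv})\|^2=\widetilde\Theta\left(\frac{L\sqrt{\beta\Delta d}}{\epsilon n\sqrt N}\right).$$

**Remark 3.1 (Two silos suffice).** Let $L,\beta,\Delta,\epsilon$ be constants and let $d$ be polylogarithmic. With one silo, ISRL-DP amounts to central DP, and Proposition 2.2 gives $\widetilde O(1/n)$. With two silos, the non-smooth rate is $\widetilde\Theta(1/\sqrt n)$. So the hypothesis $N\ge2$ is necessary.

**Remark 3.2 (Where variance reduction stops helping).** Take $L=\beta=\Delta=1$. FedProx-SPIDER is optimal for $\beta_1\le\gamma^{-1/2}$, although it ignores the convexity of $f^1$. Beyond that threshold, smoothness is of no use. At the endpoint $\beta_1=\beta$, inequality (4) below transfers the lower bound to the gradient mapping used by Lowy et al. (2023).

The proof, in Appendix D, has three parts.

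*A long hidden chain in few dimensions.* We store a random linked list of length $T$ in a large table. We then build an objective, affine in the table, whose stationary points all reveal the list's last address. It has polylogarithmic dimension and smoothness, and range $\widetilde O(T)$. The construction nests about $\log\log T$ loops at increasing length scales. A periodic coordinate drives each loop forward when its contents are valid and backward otherwise.

*Rare records hold the pointers.* Only a fraction $\theta$ of the records carry pointers, so their losses must be magnified by $1/\theta$. This creates large curvature. We add a quadratic that makes those losses convex, and subtract $\theta$ times that quadratic from every record. The average is unchanged, and all the large curvature now lies in $f^1$. This permits $T\approx\theta^{-2}$, whereas smooth losses permit only $T\approx\theta^{-1}$.

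*Private protocols are sensitive to few cells.* We split the table into two random additive shares and give each share to half of the silos. For any table, a private transcript responds to changes in only about $Nn^2\epsilon^2\theta^2$ pointers. Yet finding the last address requires responding to every pointer in the list. Running about $d$ lists in parallel shows that success requires $dT\lesssim Nn^2\epsilon^2\theta^2$. With $T\approx\theta^{-2}$, this gives $\theta\gtrsim\sqrt\gamma$.

### 3.2 Shuffle Privacy

**Theorem 3.2.** For even $N$, Theorem 3.1 holds for all $(\epsilon,\delta)$-RSDP protocols, with $\gamma$ replaced by $\gamma_{\rm sh}$.

The proof is in Appendix D.7. It also applies when secure summation replaces the shuffler.

**Remark 3.3 (The role of collusion).** Definition 2 is stronger than the shuffle definition of Lowy et al. (2023), which protects only the shuffled messages. Some strengthening is needed. With an honest majority, a shuffler supports general secure computation (Beimel et al., 2020) and can therefore emulate a trusted server.

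## 4 CONCLUDING REMARKS AND OPEN QUESTIONS

A non-smooth regularizer is free in private non-convex FL, but a non-smooth loss changes the optimal exponent from $2/3$ to $1/2$. Neither unlimited local computation nor a collusion-robust shuffle protocol recovers the difference.

The minimax rate with a trusted server remains open, as does the rate for identically distributed silos. It would also be useful to know how few rounds suffice for the optimal non-smooth rate. Appendix E lists the limitations of our results.

# SUPPLEMENTARY MATERIAL

## A Further Discussion of Related Work

**Private non-convex optimization:** Arora et al. (2023) proved the central $2/3$ upper bound for smooth losses and gave an informal argument for its optimality among methods that privatize gradients. Lowy et al. (2024) improved the central rate in low dimension using an exponential-mechanism warm start. Proposition 2.2 combines that idea with distance penalties in the manner of Ekeland's variational principle. For weakly convex population losses, Bassily et al. (2021) obtained the central rate $n^{-1/4}+(\sqrt d/\epsilon n)^{1/3}$.

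**Distributed privacy lower bounds:** The ISRL-DP lower bound of Lowy et al. (2023) assumes compositional, symmetric protocols. We need neither assumption. Menart and Nikolov (2025) bound the number of gradients needed for convex optimization with private oracles. McGregor et al. (2010) separated two-party DP from central DP.

**Origins of the techniques:**

- Lemma D.4 is a score attack (Cai et al., 2023). Similar Fisher information bounds appear in Barnes et al. (2020), Cai et al. (2024) and Auddy et al. (2026).
- Inequality (11) is due to Bar-Yossef et al. (2004).
- Joseph et al. (2019) use pointer chasing in local privacy. Our argument that erases a list one cell at a time is modeled on the hybrids of Bitansky et al. (2015).
- Hidden chains underlie the optimization lower bounds of Hubáček and Yogev (2017) and Carmon et al. (2020). Hollender and Zampetakis (2023) use periodic objectives to control where stationary points occur.
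- Theorem 3.2 uses the partition argument of Chor and Kushilevitz (1991).

## B Differential Privacy Building Blocks

**Gaussian mechanism** (Bun and Steinke, 2016). For $\epsilon\le2\ln(1/\delta)$, answering $R$ adaptive queries of $\ell_2$-sensitivity $\Lambda$ with noise variance $4R\Lambda^2\ln(1/\delta)/\epsilon^2$ is $(\epsilon,\delta)$-DP.

**Advanced composition** (Dwork and Roth, 2014). Adaptively composing $R$ mechanisms, each $\big(\epsilon/(C\sqrt{R\ln(2/\delta)}),\,\delta/(2R)\big)$-DP, is $(\epsilon,\delta)$-DP.

**Exponential mechanism** (Dwork and Roth, 2014). For a score of sensitivity $\Lambda$ on a finite set $\mathcal N$, there is an $(\epsilon,0)$-DP selection rule with error at most $2\Lambda(\ln|\mathcal N|+t)/\epsilon$, except with probability $e^{-t}$.

**Shuffled summation** (Cheu et al., 2022). Given vectors of norm at most $\Lambda$, the protocol $\mathcal P_{\rm vec}$ produces $(\epsilon,\delta)$-DP shuffled messages. It estimates the sum without bias, with mean squared error $O(d\Lambda^2\ln^2(d/\delta)/\epsilon^2)$. The estimate is an affine function of the message counts.

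Finally, suppose the laws of $Z,Z'\in[-B,B]$ satisfy (1) in both directions. Integrating tails gives $\mathbb EZ_+\le e^\epsilon\mathbb EZ'_++\delta B$ and $\mathbb EZ_-\ge e^{-\epsilon}\mathbb EZ'_--\delta B$. Hence
$$\mathbb EZ\le\mathbb EZ'+2\epsilon\,\mathbb E|Z'|+2\delta B.\tag{3}$$

## C Supplemental Material for Section 2

Write $\widehat F=\widehat F_{\mathbf X}$.

### C.1 Proof of Theorem 2.1

**Privacy:** Take $R=\lceil\gamma^{-2}\rceil$ and $\sigma^2=64L^2R\ln(1/\delta)/(\epsilon n)^2$. Each local average has sensitivity $4L/n$, so Algorithm 1 is $(\epsilon,\delta)$-ISRL-DP.

**Utility:** We follow Davis and Drusvyatskiy (2019). Let $e(w)=\widehat F(\hat w)+\beta\|\hat w-w\|^2$ and $G^2=4L^2+d\sigma^2/N$. Condition on $w_r$. Weak convexity, followed by strong convexity of the proximal problem, gives
$$\langle\mathbb Eg_r,\hat w_r-w_r\rangle\le\widehat F(\hat w_r)-\widehat F(w_r)+\tfrac\beta2\|\hat w_r-w_r\|^2\le-\beta\|\hat w_r-w_r\|^2.$$
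Since projection is non-expansive,
$$\mathbb Ee(w_{r+1})\le\widehat F(\hat w_r)+\beta\,\mathbb E\|w_r-\eta g_r-\hat w_r\|^2\le e(w_r)-\tfrac\eta2\|\mathcal M(w_r)\|^2+\beta\eta^2G^2.$$
Sum over $r$ and take $\eta=\sqrt{\Delta/(\beta G^2R)}$. This yields
$$\mathbb E\|\mathcal M(w_{\rm priv})\|^2\le4G\sqrt{\beta\Delta/R}\le CL\gamma\sqrt{\beta\Delta\ln(1/\delta)}.$$

Now let $\beta_1<\infty$. Let $\mathcal G$ be the projected gradient mapping with step $\eta=1/(2\beta+2\beta_1)$. By Theorem 3.1 of Lowy et al. (2023), applied to $f^0+f^1$, FedProx-SPIDER is $(\epsilon,\delta)$-ISRL-DP and
$$\mathbb E\|\mathcal G(w_{\rm priv})\|^2\le C\big(L\beta_1\Delta\gamma^2\ln(1/\delta)\big)^{2/3}+CL^2\gamma^2\ln(1/\delta).$$
At $w^+=w-\eta\mathcal G(w)$, the objective $\widehat F$ has a subgradient of norm at most $\frac32\|\mathcal G(w)\|$. So $\widehat F+\beta\|\cdot-w\|^2$ has one of norm at most $2\|\mathcal G(w)\|$. Strong convexity gives $\|w^+-\hat w\|\le2\|\mathcal G(w)\|/\beta$, and therefore
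$$\|\mathcal M(w)\|\le5\|\mathcal G(w)\|.\tag{4}$$
Together with (2), these bounds prove part 1.

**Shuffled version:** Both algorithms access the data only through averages of vectors with a public norm bound. Let every record apply the randomizer of $\mathcal P_{\rm vec}$, calibrated for $nN/2$ inputs. Divide the privacy budget by advanced composition, treating SPIDER's gradient calls and gradient-difference calls separately.

The messages of any $N/2$ silos form one execution of $\mathcal P_{\rm vec}$ per call, so the protocol is RSDP. By affinity, the server can compute the sum of the two halves' estimates. Its error has mean zero. Up to logarithms, its second moment equals that of the Gaussian version with two silos of size $nN/2$. Both utility analyses use only these two moments, so part 2 follows. ∎

### C.2 Proof of Proposition 2.2

Let $a=CLd\lambda^2/(\epsilon nN)$. Since $\|\mathcal M\|\le4L$ on $\mathcal W$, we may assume $a\le L$. Let $r_j=2^{-j}\Delta/a$, and let $J=O(\lambda)$ be the first index with $r_J\le a/\beta$. Starting from $w_0=0$, define
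$$\Psi_j(v)=\widehat F(v)+a\sum_{i<j}\|v-w_i\|.$$
For $j<J$, choose $w_{j+1}$ by the exponential mechanism with budget $\epsilon/J$. Use the score $\Psi_{j+1}(v)-\widehat F(w_j)$ on a net of $\mathcal W\cap B(w_j,r_j)$ with mesh $ar_j/(4(J+2)L)$.

**Privacy:** The score has sensitivity $4Lr_j/(nN)$, and the $J$ budgets sum to $\epsilon$.

**Utility:** We claim that $\Psi_j(w_j)\le\inf\Psi_j+ar_j$ for all $j\le J$, except with probability $1/(nN)$. This holds for $j=0$. If it holds for $j$, then every $v$ outside $B(w_j,r_j)$ satisfies
$$\Psi_{j+1}(v)\ge\inf\Psi_j+ar_j\ge\Psi_{j+1}(w_j).$$
So restricting to the ball loses nothing. The net loses at most $ar_j/4$ and has log-cardinality $O(d\lambda)$. For large $C$, the mechanism loses at most another $ar_j/4$, except with probability $1/(JnN)$. This proves the claim.

With $r=\|w_J-\hat w_J\|$, we obtain
$$\beta r^2\le\widehat F(w_J)-\widehat F(\hat w_J)\le Jar+a^2/\beta.$$
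Thus $\|\mathcal M(w_J)\|=2\beta r\le2(J+1)a$. The failure event adds at most $4L/(nN)$ to the expectation. ∎

## D Supplemental Material for Section 3

### D.1 Tables and Lists

Let $\theta_*=\alpha(\gamma)/L$, and let $T$ be the largest power of two not exceeding $2\theta_*^2/\gamma^2$. By (2),
$$\max\{2,\theta_*^2/\gamma^2\}\le T\le2/\gamma\le2n\sqrt{N/d}.\tag{5}$$
In particular $d\le n^2N$, so $\ln d$ and $\ln T$ are $O(\lambda)$.

Let $q=\lceil32\lambda\rceil$. By the Gilbert–Varshamov bound, there is a set of *addresses* $\mathcal C\subseteq\{\pm q^{-1/2}\}^q$ with pairwise Euclidean distances at least $1$ and $|\mathcal C|\ge e^{q/8}\ge(nN)^4$. Fix $a_0\in\mathcal C$.

A *table* $\Theta$ has a *cell* $(t,a)$ for each $0\le t\le T$ and $a\in\mathcal C$. The cell contains a *flag* $m_{t,a}\in\mathbb R$ and a *pointer* $p_{t,a}\in\mathbb R^q$.

The *list table* of $a_1,\dots,a_T\in\mathcal C$ has $m_{t,a_t}=1$ for all $t$ and $p_{t,a_t}=a_{t+1}$ for $t<T$. Its other entries are zero.

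### D.2 An Objective That Follows the List

We first construct the periodic functions that set the direction of each loop.

**Lemma D.1.** There are smooth periodic functions with $|P_0|\le10$, $|P_1|\le7$ and $0\le P_2\le8$ that have the following property. Suppose $\chi\in[0,1]$, $-\frac14\le s\le\chi$, and
$$|P_0'(u)+sP_1'(u)+(1-\chi)P_2'(u)|<\tfrac12.$$
Then one of these cases holds:

- *(forward)* $P_1(u)\ge\frac12$ and $\chi>\frac3{16}$;
- *(backward)* $P_1(u)\le-\frac12$, $P_2(u)=0$ and $s<1$.

*Proof.* Start with the $5$-periodic piecewise linear functions whose values at $0,1,2,3,4$ are
$$P_0:(0,6,5,10,9),\qquad P_1:(1,1,-1,-7,-7),\qquad P_2:(8,0,0,0,0).$$
On the five unit intervals, $P_0+sP_1+(1-\chi)P_2$ has slopes
$$8\chi-2,\qquad-1-2s,\qquad5-6s,\qquad-1,\qquad-1+8(s-\chi).$$
The second, fourth and fifth are at most $-\frac12$.

Convolve each function with a smooth probability density supported in $[-\frac1{32},\frac1{32}]$. The derivative at $u$ is now an average of nearby slopes, so one of those slopes exceeds $-\frac12$. Modulo $5$, either $u$ is within $\frac1{32}$ of $[0,1]$ and $\chi>\frac3{16}$, or $u$ is within $\frac1{32}$ of $[2,3]$ and $s<\frac{11}{12}$.

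Before convolution, $P_1\ge\frac12$ within $\frac1{16}$ of $[0,1]$. Likewise, $P_1\le-\frac12$ and $P_2=0$ within $\frac1{16}$ of $[2,3]$. The claims follow. ∎

**Scales.** Set $T_0=1$ and $E_0=2$. Define
$$S_l=\min\{2T_{l-1},T/T_{l-1}\},\qquad T_l=S_lT_{l-1},\qquad E_l=20000\,S_lE_{l-1},$$
stopping at the first $H$ with $T_H=T$. Since $\log_2T_l=2^l-1$ for $l<H$,
$$2^H=O(\lambda),\qquad S_l\le\min\{E_{l-1},\sqrt{2T}\},\qquad E_H\le\lambda^CT.\tag{6}$$

**Variables.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$. Each level $l\in[H]$ has a clock, an angle and two registers:
$$\xi_l=(\tau_l,u_l,z_l^{\rm odd},z_l^{\rm even})\in[-1,2S_l]\times\mathbb R\times\mathbb B\times\mathbb B.$$

Fix a smooth nondecreasing function $\omega$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\omega'\le2$. Put
$$\nu_a(z)=\omega(2-8\|z-a\|),\qquad\bar\nu_a(z)=\omega(2-4\|z-a\|).$$
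For each $z$, at most one address $a$ makes either function nonzero.

**Recursion.** For $y,y'\in\mathbb B$, we define a function $G_l^t(y,y',\xi_1,\dots,\xi_l)$. Its purpose is to pull $y'$ toward $a_{t+T_l}$ whenever $y$ is near $a_t$. At level zero,
$$G_0^t(y,y')=\tfrac12\|y'\|^2-\sum_{a\in\mathcal C}\bar\nu_a(y)\langle p_{t,a},y'\rangle.$$

For $l\ge1$, drop the index $l$ from $S,\tau,u$. Let $t_j=t+jT_{l-1}$ and $z_0=y$. For $1\le j\le S$, let $z_j$ denote $z_l^{\rm odd}$ or $z_l^{\rm even}$, according to the parity of $j$. Put
$$v_0=1,\qquad v_j=\sum_am_{t_j,a}\nu_a(z_j),\qquad g_j=G_{l-1}^{t_{j-1}}(z_{j-1},z_j,\xi_1,\dots,\xi_{l-1}).$$
Then define
$$\begin{aligned}
\chi&=1+\sum_{j=1}^S\omega(\tau-2j+2)(v_j-v_{j-1}),\\
g&=g_1+\sum_{j=1}^{S-1}\omega(\tau-2j+1)(g_{j+1}-g_j),\\
s&=\omega(-\tau)-\frac{\tau+1}{32S}-\frac{\omega(\tau-2S+1)}{32}\sum_am_{t_S,a}\nu_a(z_S)\big(4-\|y'-a\|^2\big).
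\end{aligned}$$
On $[2j-2,2j-1]$, we have $g=g_j$, while $\chi$ moves from $v_{j-1}$ to $v_j$. Between these intervals, $\chi$ does not depend on $\tau$, while $g$ moves to $g_{j+1}$.

With $D=E_l/50=400SE_{l-1}$, set
$$G_l^t=D\big[P_0(u)+sP_1(u)+(1-\chi)P_2(u)\big]+g.\tag{7}$$

Let $c_0=10^{-5}$. Call $(\xi_1,\dots,\xi_l)$ *settled* for $G_l^t$ if, for each $i\le l$, every feasible unit direction in the block $\xi_i$ has derivative at least $-c_0E_{i-1}$.

**Lemma D.2.** Let $\Theta$ be a list table. Suppose $\|y-a_t\|\le\frac14$ and $(\xi_1,\dots,\xi_l)$ is settled. Then
$$\nabla_{y'}G_l^t=\kappa\,(y'-a_{t+T_l})\quad\text{for some }\kappa\ge10^{-4}E_l.$$
If $l\ge1$, then also $\|z_S-a_{t+T_l}\|\le\frac14$.

*Proof.* For $l=0$, the claim holds with $\kappa=1$. Let $l\ge1$ and assume it at level $l-1$.

The bracket in (7) is at most $25$ in absolute value. By induction, $|G_i^t|\le E_i$ everywhere and at every level. Hence $|\partial_\tau g|\le4E_{l-1}$. Also,
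$$\chi\in[0,1],\qquad s\ge-\tfrac14,\qquad\partial_\tau s\le-\frac1{32S}.$$
Finally $s\le\chi$, since $s\le1=\chi$ for $\tau\le0$ and $s\le0$ for $\tau\ge0$.

*Step 1: $\partial_\tau\chi\ge0$.* Otherwise, $\tau\in(2j-2,2j-1)$ and $v_j<v_{j-1}$ for some $j$. Then $\|z_{j-1}-a_{t_{j-1}}\|\le\frac14$. This follows from $v_{j-1}>0$ if $j>1$, and from the hypothesis if $j=1$. Since $v_j<1$, we also have $\|z_j-a_{t_j}\|>\frac18$.

At this $\tau$, the function $G_l^t$ depends on the lower levels only through $g_j$. They are therefore settled for $g_j$. By induction,
$$\nabla_{z_j}g_j=\kappa(z_j-a_{t_j}),\qquad\kappa\ge10^{-4}E_{l-1}.$$
Move $z_j$ toward $a_{t_j}$ at unit speed. This direction is feasible, leaves $s$ unchanged, and does not decrease $\chi$. Since $P_2\ge0$, its derivative is at most $-10^{-4}E_{l-1}/8<-c_0E_{l-1}$. This is a contradiction.

*Step 2: the backward case is impossible.* The angle is unconstrained, so $|\partial_uG_l^t|\le c_0E_{l-1}<D/2$. Thus Lemma D.1 applies. In the backward case $s<1$, which forces $\tau>-1$. Moreover,
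$$\partial_\tau G_l^t\ge\frac D{64S}-4E_{l-1}>2E_{l-1}.$$
Decreasing $\tau$ is feasible, so the point is not settled.

*Step 3: the clock is at its end.* In the forward case, Step 1 gives
$$\partial_\tau G_l^t\le-\frac D{64S}+4E_{l-1}<-2E_{l-1}.$$
Hence $\tau=2S$ and $v_S=\chi>\frac3{16}$. This gives $\|z_S-a_{t_S}\|\le\frac14$. Only $s$ depends on $y'$, so
$$\nabla_{y'}G_l^t=\frac{DP_1(u)v_S}{16}(y'-a_{t_S}).$$
The coefficient is at least $3D/512\ge10^{-4}E_l$. ∎

Rescale by $\zeta_l=E_{l-1}\xi_l$. The resulting domain $\mathcal Z$ is closed and convex, contains $0$, and has dimension $d_0=H(2q+2)$. Define
$$\Phi_\Theta(\zeta)=G_H^0(a_0,0,\xi_1,\dots,\xi_H),$$
and let $\mathrm{out}(\zeta)$ be the register $z_{S_H}$ of level $H$. The map $\mathrm{out}$ is linear and $1$-Lipschitz. For list tables, Lemma D.2 gives:
$$\text{if }\langle\nabla\Phi_\Theta(\zeta),v\rangle\ge-c_0\text{ for all feasible unit }v,\text{ then }\|\mathrm{out}(\zeta)-a_T\|\le\tfrac14.\tag{8}$$

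The recursion is affine in the table. Write
$$\Phi_\Theta=\Phi_0+\Phi^{\rm flag}_\Theta+\Phi^{\rm ptr}_\Theta,$$
where the last two terms are linear in the flags and in the pointers, respectively.

**Lemma D.3.** There are a number $K\le\lambda^C$ and a quadratic $Q$ such that, for every table with entries in $[-1,1]$, the following hold on $\mathcal Z$.

1. $\Phi_0$ and $\Phi^{\rm flag}_\Theta$ are $K\sqrt T$-Lipschitz and $K$-smooth.
2. $Q$ and $\Phi^{\rm ptr}_\Theta$ are $K$-Lipschitz and $K$-smooth, and their sum is convex.
3. All four functions are at most $KT$ in absolute value.

*Proof.* Unroll (7) and group the terms by level. For $l\ge1$, the level-$l$ contribution is a weighted sum of terms $D[\cdots]$. For $l=0$, it is a weighted sum of terms $G_0^t$. Each weight is a product of at most $H$ functions of distinct higher-level clocks. These factors lie in $[0,1]$ and have bounded first and second derivatives. Near any point, at most $2^H$ weights are nonzero.

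The bumps have disjoint interiors, and their first two derivatives have dimension-free bounds. So each term has value, gradient and Hessian of size $O(\sqrt qE_l)$ in the variables $\xi$. By (6), the level-$l$ contribution has these quantities bounded by $K_0E_l$, for some $K_0\le\lambda^C$. The same estimate applies separately to its constant, flag and pointer parts.

For $l\ge1$, the level-$l$ contribution involves only variables of levels at least $l$. In the variables $\zeta$, its gradient and Hessian are therefore bounded by
$$K_0E_l/E_{l-1}\le CK_0\sqrt T\qquad\text{and}\qquad K_0E_l/E_{l-1}^2\le CK_0.$$
At level zero, both are at most $2K_0$.

Pointers occur only at level zero, and that contribution does not involve the angles. Hence $\Phi^{\rm ptr}_\Theta+Q$ is convex for
$$Q=K_0\sum_{l=1}^H\big(\tau_l^2+\|z_l^{\rm odd}\|^2+\|z_l^{\rm even}\|^2\big).$$
Since $S_l\le E_{l-1}$, the gradient and Hessian of $Q$ in $\zeta$ are $O(K_0H)$. Its value is $O(K_0HT)$. Summing over levels and using (6) completes the proof. ∎

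### D.3 The Loss and the Data

Enlarge $K$ so that $K\ge40\sqrt{d_0}$. Put
$$\theta=\theta_*/K,\qquad k=\lfloor d/d_0\rfloor,\qquad\ell=\max\{L\theta/\beta,\ L/\beta_1\}.$$
Since $d\ge\lambda^C$, we have $k\ge d/(2d_0)$. From $T\le2\theta_*^2/\gamma^2$ and the definition of $\alpha$,
$$\theta^2T\le\beta\Delta/L^2\le1,\qquad\theta T\le\beta_1\Delta/L^2,\qquad L\ell\theta T\le\Delta.\tag{9}$$

**Records.** A record $x=(b,\Xi)$ consists of a bit $b$ and $k$ tables $\Xi_1,\dots,\Xi_k$. Every flag is $\pm1$, and every pointer coordinate is $\pm b$. Let $\mathcal I$ index the scalar entries of the $k$ tables. Then $\ln|\mathcal I|=O(\lambda)$.

**Distributions.** Let $U\in\mathbb R^{\mathcal I}$ have independent Laplace entries of scale $q$. Choose $\Gamma=Cq\lambda$ so that $\Gamma^2\ge100(q+1)$ and
$$\|U\|_\infty+1\le\Gamma/4\tag{10}$$
with probability at least $0.95$. Fix a smooth $1$-Lipschitz function $\psi:\mathbb R\to[-\frac12,\frac12]$ that is the identity on $[-\frac14,\frac14]$, and apply it entrywise.

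Given $k$ tables $\Theta\in\mathbb R^{\mathcal I}$, assign a vector $\mu_i$ to each silo:

- the first $\lfloor N/2\rfloor$ silos get $\psi((\Theta+U)/\Gamma)$;
- the next $\lfloor N/2\rfloor$ silos get $\psi(-U/\Gamma)$;
- a remaining silo, if any, gets $0$.

Given $(\Theta,U)$, all records are independent. To draw a record of silo $i$, draw $b\sim\mathrm{Bernoulli}(\theta)$ and independent signs with mean vector $\mu_i$. Then multiply the pointer coordinates by $b$. Write $\mathbb P_{\Theta,U}$ for the resulting law of the transcript.

**Loss.** Let $\rho=\lfloor N/2\rfloor/(N\Gamma)\ge1/(3\Gamma)$. For $c\in[k]$, define
$$\phi_c^0=\theta\big(\rho\Phi_0+\Phi^{\rm flag}_{\Xi_c}-Q\big),\qquad\phi_c^1=\Phi^{\rm ptr}_{\Xi_c}+bQ.$$
Split $w$ into blocks $w_1,\dots,w_k\in\mathbb R^{d_0}$, ignoring leftover coordinates. Put $\zeta^c=\sqrt k\,w_c/\ell$, and set
$$f^j(w,x)=\frac{L\ell}{20Kk}\sum_{c=1}^k\phi_c^j(\zeta^c)\quad(j=0,1),\qquad\mathcal W=\{w:\zeta^c\in\mathcal Z\text{ for all }c\}.$$

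By Lemma D.3, $f^0$ is $L\theta\sqrt T$-Lipschitz and $(L\theta/\ell)$-smooth. Likewise, $f^1$ is convex, $L$-Lipschitz and $(L/\ell)$-smooth. By (9) and the choice of $\ell$, Assumption 1 holds. The loss depends on neither $\Theta$ nor $U$.

### D.4 Private Protocols Are Sensitive to Few Cells

Fix an $(\epsilon,\delta)$-ISRL-DP protocol. Since $\mathcal X$ is finite, each message distribution of silo $i$ has a density with respect to its average over all possible $X_i$. Multiply these densities and average over the data. For arbitrary mean vectors $\mu_1,\dots,\mu_N\in(-1,1)^{\mathcal I}$, the transcript then has density
$$\prod_{i=1}^NA_i(\pi;\mu_i)$$
with respect to a fixed measure. For each $\pi$, the factor $A_i$ is a polynomial in $\mu_i$ that is either positive or identically zero.

Let $Y_i(\Pi)=\nabla_{\mu_i}\log A_i(\Pi;\mu_i)$. The density integrates to one for all mean vectors. Differentiating that identity once in $\mu_i$ and once in $\mu_{i'}$ gives
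$$\mathbb E[Y_iY_{i'}^\top]=0\qquad(i\ne i').$$

**Lemma D.4.** Suppose all means lie in $[-\frac12,\frac12]$, and let $\mathcal J\subseteq\mathcal I$. Put $\vartheta=\theta$ if $\mathcal J$ contains only pointer coordinates, and $\vartheta=1$ otherwise. Then
$$\mathbb E\|Y_{i,\mathcal J}\|^2\le6n^2\epsilon^2\vartheta^2+16n^2\delta|\mathcal J|.$$

*Proof.* Restrict all vectors to $\mathcal J$, and write $I=\mathbb E\|Y_i\|^2$. The score of one record has coordinates
$$\mathsf s_\iota(x)=\frac{\Xi_\iota}{1+\mu_{i,\iota}\Xi_\iota}.$$
They are bounded by $2$. Given $b$, they are independent and centered, with variance at most $4/3$. The pointer scores vanish when $b=0$.

We have $Y_i=\mathbb E[\sum_j\mathsf s(x_{i,j})\mid\Pi]$. Hence
$$I=\sum_{j=1}^n\mathbb EZ_j,\qquad Z_j=\langle\mathsf s(x_{i,j}),Y_i(\Pi)\rangle,\qquad|Z_j|\le4n|\mathcal J|.$$

Let $\Pi'$ be the transcript when $x_{i,j}$ is replaced by an independent copy, and put $Z_j'=\langle\mathsf s(x_{i,j}),Y_i(\Pi')\rangle$. The transcript $\Pi'$ has the law of $\Pi$ and is independent of $x_{i,j}$. So $\mathbb EZ_j'=0$. Conditioning on that record's bit $b$ gives $\mathbb E|Z_j'|\le\vartheta\sqrt{4I/3}$.

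Apply (3) conditionally on both databases, and then average:
$$I\le2n\epsilon\vartheta\sqrt{4I/3}+8n^2\delta|\mathcal J|.$$
The claim follows because $I\le a\sqrt I+a'$ implies $I\le a^2+2a'$. ∎

Lemma D.4 concerns infinitesimal changes. The random shares let us pass to finite changes at an arbitrary table. This is where $N\ge2$ is used.

**Lemma D.5.** Fix any $\Theta\in\mathbb R^{\mathcal I}$. Let $V_1,\dots,V_J$ each be supported on one cell, with the cells distinct, $\|V_j\|_1\le q$ and $\|V_j\|^2\le2$. Put $\vartheta=\theta$ if they change only pointers, and $\vartheta=1$ otherwise. Then
$$\frac1J\sum_{j=1}^J\mathbb E_U\,\mathrm{TV}\big(\mathbb P_{\Theta,U},\mathbb P_{\Theta+V_j,U}\big)\le n\sqrt N\Big(\frac{\epsilon\vartheta}{\sqrt J}+\sqrt\delta\Big).$$

*Proof.* Let $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance.

*Step 1: change the mask instead of the table.* Group the density factors into those of the first $\lfloor N/2\rfloor$ silos and the rest. The laws $\mathbb P_{\Theta,U}$, $\mathbb P_{\Theta+V_j,U}$ and $\mathbb P_{\Theta,U+V_j}$ then have densities $AB$, $A'B$ and $A'B'$. The product $AB'$ is also a probability density. By the arithmetic-geometric mean inequality,
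$$\int\sqrt{AA'BB'}\le\tfrac12\int\sqrt{AA'}\,B+\tfrac12\int\sqrt{AA'}\,B'\le\tfrac12\int\sqrt{AA'}\,B+\tfrac12.$$
Therefore
$$\mathsf h^2(\mathbb P_{\Theta,U},\mathbb P_{\Theta+V_j,U})\le2\,\mathsf h^2(\mathbb P_{\Theta,U},\mathbb P_{\Theta,U+V_j}).\tag{11}$$

*Step 2: integrate the Fisher information.* Let
$$I_j(U)=\sum_i\mathbb E\|Y_{i,\operatorname{supp}V_j}\|^2,$$
computed under $\mathbb P_{\Theta,U}$. Consider the path $r\mapsto\mathbb P_{\Theta,U+rV_j}$ on $[0,1]$. Each $\mu_i$ moves only on $\operatorname{supp}V_j$, at speed at most $\sqrt2/\Gamma$. By orthogonality of the $Y_i$, the Fisher information of the path is at most $2\Gamma^{-2}I_j(U+rV_j)$.

Cauchy–Schwarz, applied to the derivative of the square root of the density, bounds $\mathsf h^2$ by one eighth of the integrated Fisher information. With (11), this gives
$$\mathsf h^2(\mathbb P_{\Theta,U},\mathbb P_{\Theta+V_j,U})\le\frac1{2\Gamma^2}\int_0^1I_j(U+rV_j)\,dr.$$

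*Step 3: average over the mask.* Shifting by $rV_j$ changes the Laplace density by a factor of at most $e$. So $\mathbb E_UI_j(U+rV_j)\le e\,\mathbb E_UI_j(U)$. The supports are disjoint and have size at most $q+1$. Lemma D.4 therefore gives, for every $U$,
$$\sum_jI_j(U)\le Nn^2\big(6\epsilon^2\vartheta^2+16\delta J(q+1)\big).$$
Since $\Gamma^2\ge100(q+1)$, the average squared Hellinger distance is at most $\frac12Nn^2(\epsilon^2\vartheta^2/J+\delta)$. Conclude using $\mathrm{TV}\le\sqrt2\,\mathsf h$ and Jensen's inequality. ∎

### D.5 The Last Addresses Remain Hidden

Draw $a_{c,t}\in\mathcal C$ independently and uniformly, for $c\in[k]$ and $t\in[T]$. Put $a_{c,0}=a_0$, and let $\Theta$ consist of the $k$ list tables. Let $\hat a_c$ be the address nearest to $\mathrm{out}(\zeta^c)$ at the protocol's output, with ties broken in a fixed way.

**Lemma D.6.** $\frac1k\sum_c\mathbb P(\hat a_c=a_{c,T})\le\frac1{10}$.

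*Proof.* For $0\le t<T$, let $\Theta^{c,t}$ be $\Theta$ with the pointer in cell $(t,a_{c,t})$ of table $c$ set to zero.

*A cut list hides its end.* Start from $\Theta^{c,t}$. In table $c$, erase the cells $(r,a_{c,r})$ in the order $r=t+1,\dots,T$.

Consider step $r$, and condition on every address except $a_{c,r}$. The tables $\Theta'$ obtained after this step do not depend on $a_{c,r}$, because the pointer to it has already been erased. Before the step, they equal $\Theta'+V_{a_{c,r}}$. Here $V_a$ writes the flag $1$ and the pointer $a_{c,r+1}$ into cell $(r,a)$, with a zero pointer if $r=T$.

The vectors $V_a$ satisfy the hypotheses of Lemma D.5, and $a_{c,r}$ is uniform. Thus this step changes $\mathbb P(\hat a_c=a_{c,T})$ by at most
$$n\sqrt N\big(|\mathcal C|^{-1/2}+\sqrt\delta\big)\le2n\sqrt N\,(nN)^{-2}.$$
After the last step, the transcript is independent of $a_{c,T}$. By (5), the success probability under $\Theta^{c,t}$ is therefore at most
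$$|\mathcal C|^{-1}+2Tn\sqrt N\,(nN)^{-2}\le3/\sqrt d.$$

*A typical cut goes unnoticed.* Now condition on all the addresses. The $kT$ differences $\Theta^{c,t}-\Theta$ change only pointers, in distinct cells. By Lemma D.5 and (5), their average effect on the transcript, in total variation, is at most
$$n\sqrt N\Big(\frac{\epsilon\theta}{\sqrt{kT}}+\sqrt\delta\Big)=\frac{\theta\sqrt d}{\gamma\sqrt{kT}}+n\sqrt{N\delta}\le\frac{\sqrt{2d_0}}K+\frac1{\sqrt d}.$$
Average over $(c,t)$ and add the two bounds. The result is at most $\sqrt2/40+4/\sqrt d\le1/10$. ∎

### D.6 Proof of Theorem 3.1

**The objective encodes the lists.** Assume (10). Averaged over silos, the expected flags of a record are those of $\rho\Theta$. The expected pointers are those of $\theta\rho\Theta$, and $\mathbb Eb=\theta$. Thus $Q$ cancels, and the population average of $\phi_c^0+\phi_c^1$ is exactly $\theta\rho\,\Phi_{\Theta_c}$.

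Let $\hat\phi_c$ be the corresponding empirical average. By (2), $\theta nN\ge\sqrt d/K\ge\lambda$. Apply the Hoeffding and Bernstein inequalities, with a union bound over $\mathcal I$. With probability at least $0.95$:

- every empirical flag is within $C\sqrt{\lambda/(nN)}$ of its mean;
- every empirical pointer coordinate, and the average $\bar b$ of the bits, is within $C\sqrt{\theta\lambda/(nN)}$ of its mean.

Let $\mathcal E$ be the event that these bounds and (10) hold, so $\mathbb P(\mathcal E)\ge0.9$. On $\mathcal E$, linearity, Lemma D.3 and (5) give, uniformly on $\mathcal Z$,
$$\begin{aligned}
\|\nabla\hat\phi_c-\theta\rho\nabla\Phi_{\Theta_c}\|
&\le C\theta K\sqrt\lambda\left(\sqrt{\frac T{nN}}+\frac1{\sqrt{\theta nN}}\right)\\
&\le C\theta K^{3/2}\sqrt\lambda\,d^{-1/4}\le\tfrac12c_0\theta\rho.
\end{aligned}\tag{12}$$
The last step uses $d\ge\lambda^C$, with the constant in the theorem taken large enough.

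The same choice ensures $\bar b\le2\theta$ on $\mathcal E$. Hence $|\hat\phi_c|\le7\theta KT$. The initial gap is at most $L\ell\theta T\le\Delta$ by (9), so Assumption 2 holds on $\mathcal E$.

**Stationarity reveals the last addresses.** Work on $\mathcal E$, and put
$$\alpha_0=\frac{c_0L\theta\rho}{40K}\ge\lambda^{-C}\alpha(\gamma).$$
Let $\mathcal M_c$ be block $c$ of $\mathcal M(w_{\rm priv})$, and let $\hat\zeta^c$ be the rescaled block of the proximal point. Suppose that $\sqrt k\,\|\mathcal M_c\|\le\alpha_0$.

The optimality condition for the proximal point reads
$$\mathcal M_c\in\frac L{20K\sqrt k}\nabla\hat\phi_c(\hat\zeta^c)+N_{\mathcal Z}(\hat\zeta^c),$$
where $N_{\mathcal Z}$ is the normal cone. So every feasible unit derivative of $\hat\phi_c$ at $\hat\zeta^c$ is at least $-c_0\theta\rho/2$. By (12) and (8),
$$\|\mathrm{out}(\hat\zeta^c)-a_{c,T}\|\le\tfrac14.$$
Since $\beta\ell\ge L\theta$, we also have
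$$\|\zeta^c-\hat\zeta^c\|=\frac{\sqrt k\,\|\mathcal M_c\|}{2\beta\ell}\le\frac{\alpha_0}{2L\theta}<\frac14.$$
Addresses are at distance at least $1$ from each other. Therefore $\hat a_c=a_{c,T}$.

**Conclusion.** Let $W\in[0,1]$ be the fraction of blocks with $\hat a_c\ne a_{c,T}$. On $\mathcal E$, we have shown that
$$\|\mathcal M(w_{\rm priv})\|\ge\alpha_0\sqrt W\ge\alpha_0W.$$
Lemma D.6 gives $\mathbb E[W\mathbf 1_{\mathcal E}]\ge0.8$. The event $\mathcal E$ does not depend on the protocol's coins. Hence some fixed $(\Theta,U,\mathbf X)\in\mathcal E$ satisfies $\mathbb E\|\mathcal M(w_{\rm priv})\|\ge0.8\,\alpha_0$.

For the population objective, use the event (10) in place of $\mathcal E$. The error in (12) is then zero. Fixing only $(\Theta,U)$ gives the required distributions. ∎

### D.7 Proof of Theorem 3.2

Split the silos into two halves. Regard each half as one silo with $nN/2$ records that simulates its members. In each round, it sends the multiset of its members' messages. The server merges and shuffles the two multisets and continues as before. The output distribution is unchanged.

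Change a record in one half. In the original protocol, the server and the other half can subtract that half's own messages from the shuffled multiset. They thereby recover both multisets in every round. The new transcript is thus a function of their joint view, which is $(\epsilon,\delta)$-DP by Definition 2. The same holds with the halves exchanged.

The new protocol is therefore $(\epsilon,\delta)$-ISRL-DP. Apply Theorem 3.1 with two silos of size $nN/2$. The total sample size and $\lambda$ are unchanged, and $\gamma$ becomes $\gamma_{\rm sh}$. ∎

## E Limitations

The bounds match only up to logarithmic factors, whose exponents we have not optimized. We assume $\gamma\le\beta\Delta/L^2\le1$, $\delta\le(nN)^{-4}$, and full participation for the upper bounds. The hard instance is heterogeneous and constrained: $\mathcal W$ is a product of balls, intervals and lines.

For the population objective, we prove only the lower bound. Our lower bounds concern statistical privacy, so they do not apply to protocols that rely on cryptographic assumptions. Finally, the results are worst-case and do not rule out faster rates for particular non-smooth losses.
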